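\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Peel}{\textsc{Peel}}
\newcommand{\HJ}{\textsc{Join}}

\begin{document}

\title{Frequent-Itemset Mining with\\ Vanishing Hashing Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
LSH-Apriori, due to Bera and Pratap, builds the $\theta$-frequent itemsets of size $l+1$ by hashing the $m_l$ frequent itemsets of size $l$. Its general guarantee lets an itemset of size $l$ be missed with probability $\delta2^l$, and its Hamming version spends about $m_l^{\rho}$ hash evaluations per itemset. We give algorithms that never miss an itemset and whose overhead exponent vanishes as $l$ grows. Fix $\theta,\varepsilon\in(0,1)$, and let $N$ count the $(1-\varepsilon)\theta$-frequent itemsets of size $l+1$ in a database of $n$ transactions. If $(1-\varepsilon)^l<\theta$, we compute level $l+1$ from the earlier levels deterministically in time $\Ot(n(m_l+N))$. Otherwise the expected time is larger by a factor $m_l^{\rho_l/l+\eta}$, where $\rho_l\le\rho$ and $\eta>0$ is any constant. For $\varepsilon\ge1/2$, the transition at $(1-\varepsilon)^l=\theta$ is sharp among algorithms that see the database only through supports of itemsets of size at most $l+1$.
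\end{abstract}

\section{Introduction}\label{sec:intro}

A transaction database $\D$ is a list of $n$ subsets of a ground set of $m$ items. An itemset is \emph{$\theta$-frequent} if at least $\theta n$ transactions contain it. Listing all such itemsets is the first step in discovering association rules, and the standard method is Apriori~\cite{AS94}. It proceeds by size. From the $m_l$ frequent itemsets of size $l$ it forms candidates of size $l+1$, and it counts each candidate in the database. Its weakness is that a level may have polynomially more candidates than its input and output together, almost all of them far from frequent.

Bera and Pratap~\cite{BP16} attacked this weakness with locality-sensitive hashing (LSH)~\cite{IM98}. Given a tolerance $\varepsilon$, their LSH-Apriori avoids most candidates whose frequency is below $\theta'=(1-\varepsilon)\theta$. Their main theorem states that nothing infrequent is reported, and that a frequent itemset of size $l$ is lost with probability at most $\delta2^l$, where $\delta$ is the error of one hashing query. The Hamming version uses $m_l^{\rho}\log(1/\delta)$ tables, where
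\[
\rho=\frac{\alpha_l-\theta}{\alpha_l-\theta'}
\]
and $\alpha_l$ is the largest frequency at level $l$. A version based on CoveringLSH~\cite{Pagh16} loses no itemset, again with polynomial overhead.

This approach treats a level as an arbitrary collection of binary vectors. But these vectors are conjunctions of $l$ items, and each frequent itemset of the next level has $l+1$ parents among them. We show that these two facts reduce the overhead exponent, and remove it after a number of levels that depends only on $\theta$ and $\varepsilon$.

\subsection{Our contribution}

Call an itemset \emph{nearly frequent} if it is $\theta'$-frequent. Let $N$ be the number of all nearly frequent itemsets of size $l+1$, whether or not Apriori would generate them. We say that a level has \emph{overhead exponent} $\sigma$ if it is computed from the earlier levels in time $\Ot(n(m_l+N)m_l^{\sigma+\eta})$ for every fixed $\eta>0$. Our main result, Theorem~\ref{thm:main}, gives exactly correct output at every level. For fixed $\theta$ and $\varepsilon$ its bounds are as follows.

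First, if $(1-\varepsilon)^l<\theta$, then no hashing is needed, and the level takes deterministic time $\Ot(n(m_l+N))$. This covers every $l\ge\varepsilon^{-1}\ln(1/\theta)$. A separate argument covers every $l\ge\sqrt{2/(\varepsilon\theta)}$, which is better for very small $\varepsilon$.

Second, if $(1-\varepsilon)^l\ge\theta$, then a Las Vegas algorithm has overhead exponent $\rho_l/l$, where
\begin{equation}\label{eq:rho}
\rho_l=\frac{\ln(\beta_l/\theta)}{\ln(\beta_l/\theta')},\qquad
\beta_l=\min\bigl\{\alpha_l,\ (\theta')^{l/(l+1)}\bigr\}.
\end{equation}
We have $\rho_l\le\ln(\alpha_l/\theta)/\ln(\alpha_l/\theta')\le\rho$, the last step by concavity of the logarithm. So the old exponent is both reduced and divided by $l$. The table gives the exponents for $\theta=0.05$ and $\varepsilon=\alpha_l=1/2$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $l=1$ & $l=2$ & $l=3$ & $l=4$ & $l\ge5$\\
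\hline
Hamming LSH-Apriori~\cite{BP16} & 0.947 & 0.947 & 0.947 & 0.947 & 0.947\\
Chosen Path on the whole level~\cite{CP17,Ahle17} & 0.769 & 0.769 & 0.769 & 0.769 & 0.769\\
Listing all candidates~\cite{GGV05,NPRR18} & 1 & 0.5 & 0.333 & 0.25 & $1/l$\\
Theorem~\ref{thm:main} & 0.624 & 0.218 & 0.083 & 0.015 & 0\\
\hline
\end{tabular}
\end{center}

The division by $l$ also applies to any other similarity join with a bound of this form (Corollary~\ref{cor:blackbox}). At every $l\ge2$ we therefore improve on running the best such join on the whole level. At $l=1$ the problem is a similarity join, and there we claim no improvement over the best known ones.

Two further results concern the transition itself. If $\min\{1-\varepsilon,1/2\}^l>\theta$, an algorithm that only asks for supports of itemsets of size at most $l+1$ may need $\Omega(m_l^{1+1/l})$ of them, even when $N=1$ (Theorem~\ref{thm:lower}). In that model our threshold is sharp for $\varepsilon\ge1/2$. Above the threshold, the familiar heuristic of ordering extensions by increasing support already counts only $O(l^2m_l+N)$ candidates (Proposition~\ref{prop:eclat}).

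\subsection{Related work}

Set similarity search has advanced since~\cite{BP16}. The Chosen Path filter of Christiani and Pagh~\cite{CP17} gives the exponent $\ln(\alpha_l/\theta)/\ln(\alpha_l/\theta')$. Ahle~\cite{Ahle17} matched it without false negatives, and Ahle and Knudsen~\cite{AK20} lowered it using supermajorities. For small gaps, algebraic methods do better~\cite{Val15,ACW16,KKKO16}. These results concern arbitrary vectors and do not use the level. Our hashing subroutine is a variant of the constructions in~\cite{CP17,Ahle17}, and its exponent is theirs. Shah and Meinshausen~\cite{SM14} had earlier searched for itemsets by intersecting random transactions.

Geerts, Goethals and Van den Bussche~\cite{GGV05} derived from the Kruskal--Katona theorem a tight bound, of order $m_l^{1+1/l}$, on the number of candidates. Worst-case optimal joins~\cite{NPRR18} list them in about that time. The removal of low-degree items, which we use, comes from clique listing~\cite{CN85,DMVX24}.

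The closest work on long itemsets is that of Calders and Goethals~\cite{CG02}. They showed that the supports of the proper subsets of an itemset confine its support to an interval, whose width at least halves with each level. After about $\log_2(1/(\varepsilon\theta))$ levels, every candidate that passes their test is thus nearly frequent. For small $\varepsilon$ this happens before our threshold. However, the test is applied to candidates that have already been generated, and there can still be of order $m_l^{1+1/l}$ of those. Our bounds include generation.

The inequality used in Section~\ref{sec:pair} appears in~\cite{Bay98,BR01,CG02}. Ordering by support goes back to Max-Miner and Eclat~\cite{Bay98,Zaki00}, and candidate counts have been analyzed for independent items~\cite{DPV06}. Our analysis is worst-case and uses convexity in the manner of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST54}. Finally, sampling~\cite{Toi96,RU14} reduces $n$ at the price of an error probability, and can precede any of these algorithms, including ours.

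\subsection{Organization of the paper}

Section~\ref{sec:background} collects notation and two tools. Section~\ref{sec:peel} presents the algorithm Peel-Apriori and the main theorem. Section~\ref{sec:regimes} treats the different ranges of $l$ and gives the lower bound. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\begin{center}
\begin{tabular}{|c|l||c|l|}
\hline
\multicolumn{4}{|c|}{\bf Notation}\\
\hline
$n$ & number of transactions & $m$ & number of items\\
$\theta$ & frequency threshold & $\theta'$ & $(1-\varepsilon)\theta$\\
$\D_l$ & frequent $l$-itemsets & $m_l$ & $|\D_l|$\\
$f(X)$ & support of $X$ divided by $n$ & $\alpha_l$ & $\max_{X\in\D_l}f(X)$\\
$N$ & number of $\theta'$-frequent $(l+1)$-itemsets & $Z+i$ & $Z\cup\{i\}$\\
\hline
\end{tabular}
\end{center}

The \emph{support} of $X$ is the number of transactions containing it, so $f(\emptyset)=1$. The \emph{transaction vector} of $X$ is the indicator in $\{0,1\}^n$ of those transactions. The \emph{density} of a binary vector is its fraction of ones. The notation $\Ot$ hides factors polynomial in $l$ and $\log(mn)$. Computing one support takes time $\Ot(n)$.

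When we compute $\D_{l+1}$, we assume that $\D_1,\dots,\D_l$ are stored with their supports in a search tree, and that $m_l\ge1$. The first level is found by one scan of the database.

\subsection{Hashing without false negatives}

We need a join that reports all frequent pairs and allows different densities on its two sides. The parameter $t$ is roughly the number of coordinates read by one hash key. Since we need this particular form, the Appendix gives a full proof.

\begin{lemma}\label{lem:join}
Fix $\theta,\varepsilon\in(0,1)$ and $\gamma>0$. Let $U$ and $V$ be lists of vectors in $\{0,1\}^n$ with densities at most $a$ and $a'$ respectively, where $a,a'\ge\theta$. Let $P$ count the pairs $(x,y)\in U\times V$ for which $x\wedge y$ has density at least $\theta'$. For every real $t\ge0$, a randomized procedure $\HJ(U,V,t)$ always returns exactly the pairs for which this density is at least $\theta$. Its expected time is
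\[
O\Bigl(ne^{\gamma t}\bigl[(|U|+P)(a/\theta)^t+|V|(a'/\theta)^t+|U||V|(1-\varepsilon)^t\bigr]\Bigr).
\]
\end{lemma}

\subsection{Candidate generation in Apriori}

\begin{definition}
Let $\F$ be a family of $r$-sets, $r\ge1$. Its \emph{width} is $\wid(\F)=(r!\,|\F|)^{1/r}$. The \emph{link} of an item $i$ is $\F_i=\{Y\setminus\{i\}: i\in Y\in\F\}$. A \emph{simplex} of $\F$ is an $(r+1)$-set all of whose $r$-subsets belong to $\F$.
\end{definition}

Every member of $\D_{l+1}$ is a simplex of $\D_l$, and $\wid(\D_l)\le l\,m_l^{1/l}$. The next lemma finds a narrow link even if some items may not be chosen.

\begin{lemma}\label{lem:link}
Let $\F$ be a family of $r$-sets, $r\ge2$, and let $H$ be a set of items with $|H|<\wid(\F)$. Then some item outside $H$ has a nonempty link of width at most $\wid(\F)+|H|$.
\end{lemma}

Using it repeatedly with $H=\emptyset$ gives the known bound on the number of candidates, in the following form.

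\begin{lemma}\label{lem:blocks}
A family $\F$ of $r$-sets, $1\le r\le l$, can be partitioned in time $\Ot(|\F|)$ into \emph{blocks} of at most $\wid(\F)$ members each, such that the members of a block share $r-1$ items. Every simplex is the union of a pair from one block, and distinct such pairs have distinct unions. There are at most $\wid(\F)|\F|/2$ such pairs.
\end{lemma}

\section{Peel-Apriori}\label{sec:peel}

The algorithm compares the database with one in which the items occur independently with probability $p$. Throughout this section, $p\in(0,1)$ satisfies
\[
\Delta:=p^{l+1}-\theta'>0 .
\]

\begin{definition}
An item $i\notin Z$ is \emph{heavy} for $Z$ if $f(Z+i)\ge p^{|Z|+1}$, and \emph{light} otherwise.
\end{definition}

Adding a light item keeps the frequency low, and low frequencies make hashing cheap. Heavy items make hashing expensive. However, many of their combinations are nearly frequent, so we can afford to try them directly.

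\begin{lemma}\label{lem:convex}
Let $k=l+1-|Z|\ge2$ and $f(Z)\le p^{|Z|}$. Let $H$ be a set of $h\ge k(k-1)/\Delta$ items that are heavy for $Z$. Then $Z\cup S$ is nearly frequent for at least $\frac{\Delta}{2}\cdot\frac{h^k}{k!}$ of the $k$-sets $S\subseteq H$.
\end{lemma}

Peel-Apriori starts with an empty candidate set $C$ and calls $\Peel(\emptyset,\D_l)$, given in Algorithm~\ref{alg:peel}. It then counts each member of $C$ and keeps the frequent ones. A call recurses on light items until the rest of its family is narrow enough for Lemma~\ref{lem:convex} to pay for it. The set $H$ does not change during a call. A call with $|Z|=l-1$ is a \emph{leaf}. In a leaf, item $i$ stands for the transaction vector of $Z+i$. The depths $t_V$ are chosen in Section~\ref{sec:low}.

\medskip
\begin{algorithm}[H]
\KwInput{an itemset $Z$ with $|Z|<l$, and a family $\F$ of $(l-|Z|)$-sets with $Z\cup Y\in\D_l$ for all $Y\in\F$.}
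$H\leftarrow$ the items occurring in $\F$ that are heavy for $Z$\;
\eIf{$|Z|=l-1$}{
  $U\leftarrow$ the items occurring in $\F$ that are light for $Z$\;
  \For{$V\in\{U,H\}$, provided $U$ and $V$ are nonempty}{
    add $Z+i+j$ to $C$ for all $(i,j)\in\HJ(U,V,t_V)$ with $i\ne j$\;\label{line:hash}
  }
  delete from $\F$ all $\{i\}$ with $i\in U$\;
}{
  \While{$\wid(\F)>|H|$}{
    $i\leftarrow$ an item outside $H$ with the smallest nonempty link\;
    $\Peel(Z+i,\F_i)$\;
    delete from $\F$ all sets containing $i$\;
  }
}
split $\F$ by Lemma~\ref{lem:blocks}, and add $Z\cup Y\cup Y'$ to $C$ for all $Y\ne Y'$ in a common block\;\label{line:direct}
\caption{$\Peel(Z,\F)$}\label{alg:peel}
\end{algorithm}

\begin{lemma}\label{lem:structure}
Every member of $\D_{l+1}$ is added to $C$. The families passed to the leaves have at most $m_l$ members in total, and each has at most $2^{l-1}l\,m_l^{1/l}$. No itemset is of the form $Z+i+j$, with $i\neq j$ occurring in $\F$, for two different leaves. Apart from line~\ref{line:hash} and the listing of pairs in line~\ref{line:direct}, the recursion takes time $\Ot(m_l)$ and does not read the database.
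\end{lemma}

\begin{lemma}\label{lem:charge}
Over all calls, line~\ref{line:direct} lists at most $(l+1)(l\,m_l+N)/\Delta$ pairs.
\end{lemma}

\begin{theorem}[Correctness and cost]\label{thm:main}
Let $\theta,\varepsilon\in(0,1)$ and $l\ge1$. Given the earlier levels, $\D_{l+1}$ and its supports can be computed with no false positives and no false negatives, within the following bounds.
\begin{enumerate}
\item[(a)] If $(1-\varepsilon)^l<\theta$, put $\Delta_l=\theta^{1+1/l}-\theta'>0$. A deterministic algorithm computes at most $(l+1)(l\,m_l+N)/\Delta_l$ supports and runs in time $\Ot(n(m_l+N)/\Delta_l)$. For $l\ge(2/\varepsilon)\ln(1/\theta)$ we have $\Delta_l\ge\varepsilon\theta/2$.
\item[(b)] If $(1-\varepsilon)^l\ge\theta$, then for every $\eta>0$ a Las Vegas algorithm runs in expected time $\Ot\bigl(n(m_l+N)\,m_l^{\rho_l/l+\eta}\bigr)$, with $\rho_l$ as in~\eqref{eq:rho}. Here the hidden constant depends on $\theta$, $\varepsilon$ and $\eta$.
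\item[(c)] If $l(l+1)\varepsilon\theta\ge2(1-\theta)$, a deterministic algorithm computes at most $N$ supports and runs in time $\Ot(m_l+nN)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) cover all levels. By induction on $l$, the whole run outputs exactly the frequent itemsets, so the error term $\delta2^l$ of~\cite{BP16} becomes zero.

\medskip\noindent{\bf Overhead:}
Put $M=m_l+N$ and $\rho_*=\ln\theta/\ln\theta'<1$. The bound $\beta_l\le(\theta')^{l/(l+1)}$ gives $\rho_l\le(l+1)\rho_*-l$. For fixed $\theta$, $\varepsilon$ and $\eta$, every level therefore takes expected time
\[
\Ot\bigl(n\,M^{\max\{1,\ \rho_*(1+1/l)\}+\eta}\bigr).
\]

\noindent{\bf Savings:}
Apriori may count of order $m_l^{1+1/l}$ candidates even when $N=1$, as it does on the databases of Theorem~\ref{thm:lower}. Whenever $N=O(m_l)$, the bound above multiplies this exponent by $\rho_*$, down to a minimum of $1$.

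\section{Frequent itemsets level by level}\label{sec:regimes}

\subsection{High levels: no hashing}\label{sec:high}

If $(1-\varepsilon)^l<\theta$, we may take $p=\theta^{1/l}$. Every item in a leaf is then heavy, so line~\ref{line:hash} is never executed, and Lemma~\ref{lem:charge} gives Theorem~\ref{thm:main}(a).

The same reasoning applies to an existing heuristic~\cite{Bay98,Zaki00}, which we call \emph{ascending-support search}. It builds a tree whose nodes are the frequent itemsets. A node $Z$ has a list $L(Z)$ of items, sorted by nondecreasing $f(Z+i)$, and $L(\emptyset)$ consists of the frequent items. For each $i\in L(Z)$ there is a child $Z+i$. The search counts $Z+i+j$ for every $j$ after $i$ in $L(Z)$, and the $j$ that give frequent itemsets form $L(Z+i)$.

\begin{proposition}\label{prop:eclat}
If $(1-\varepsilon)^l<\theta$, ascending-support search counts at most $(l(l+1)m_l+2N)/\Delta_l$ itemsets of size $l+1$.
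\end{proposition}

This search does not use $\varepsilon$, so the bound holds for all admissible $\varepsilon$ at once.

\subsection{Low levels: hashing in the leaves}\label{sec:low}

Suppose $(1-\varepsilon)^l\ge\theta$, and assume without loss of generality that $\eta\le1$. Set
\begin{equation}\label{eq:params}
\kappa=\ln\frac1{1-\varepsilon},\qquad \gamma=\frac{\kappa\eta}{2},\qquad p^{l+1}=e^{\gamma}\theta',\qquad \beta=\min\{\alpha_l,p^l\},
\end{equation}
and run $\HJ$ with this $\gamma$ and with depth $t_V=\ln|V|/\ln(\beta/\theta')$. Light items have density at most $\beta$. A heavy item may cost up to $|H|$ times more to hash, and Lemma~\ref{lem:convex} pays for the difference.

\begin{lemma}\label{lem:leaf}
Fix $\theta,\varepsilon,\eta$ and use these parameters. Consider a leaf with $b$ items, of which $P_Z$ pairs $\{i,j\}$ make $Z+i+j$ nearly frequent. Its joins take expected time $O(n(b+P_Z)b^{\rho_l+\eta})$.
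\end{lemma}

Since $b=O(m_l^{1/l})$, this gives Theorem~\ref{thm:main}(b). If a different join is preferable, as it may be for small $\varepsilon$, Lemma~\ref{lem:blocks} alone divides its exponent by $l$.

\begin{corollary}\label{cor:blackbox}
Suppose that a procedure, given any $b$ transaction vectors of $\D_l$, lists the pairs with frequent union in time $K(b+P)b^{\sigma}$, where $0\le\sigma\le1$ and $P$ counts the pairs with nearly frequent union. Then $\D_{l+1}$ can be listed in time $\Ot(K(m_l+N')m_l^{\sigma/l})$, for $K\ge1$. Here $N'\le N$ counts only the nearly frequent $(l+1)$-itemsets that are unions of two members of $\D_l$. The procedure is called at most $m_l$ times, and the result is correct whenever all calls are.
\end{corollary}

\subsection{Small tolerance: joining by sorting}\label{sec:pair}

For an $(l-1)$-itemset $Z$ and distinct items $i,j\notin Z$, put
\[
B(Z,i,j)=f(Z+i)+f(Z+j)-f(Z).
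\]
This is a known lower bound on $f(Z+i+j)$~\cite{Bay98,CG02}. For a long itemset, at least one such bound is almost tight.

\begin{lemma}\label{lem:pair}
Let $l(l+1)\varepsilon\theta\ge2(1-\theta)$. Then every $X\in\D_{l+1}$ can be written as $Z+i+j$ with $B(Z,i,j)\ge\theta'$.
\end{lemma}

For a given $Z$, the pairs with $B(Z,i,j)\ge\theta'$ can be read off a list sorted by $f(Z+i)$. This generates only nearly frequent candidates and gives Theorem~\ref{thm:main}(c).

\subsection{A lower bound for support counting}\label{sec:lower}

A \emph{counting algorithm} for level $l+1$ is given the earlier levels. It accesses the database only by asking for exact supports of itemsets of size at most $l+1$. It may be adaptive and randomized, and its other computation is free. Apriori is of this kind, also when combined with the tests of~\cite{CG02}. So are the algorithms of Theorem~\ref{thm:main}(a) and~(c). Hashing is not, since it inspects individual transactions.

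\begin{theorem}\label{thm:lower}
Suppose $\min\{1-\varepsilon,1/2\}^l>\theta$. For every $m>l$ there is a family of databases on $m$ items, with no restriction placed on $n$, each having $m_l=\binom ml$ and $N=1$, for which the following holds. A counting algorithm that makes at most $q$ queries, and finds $\D_{l+1}$ with probability at least $2/3$ on each of these databases, has $q\ge\frac23\binom m{l+1}-1$. For fixed $l$ this is $\Omega(m_l^{1+1/l})$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For fixed $\theta$ and $\varepsilon$, the polynomial overhead of LSH-Apriori is needed at most on the levels with $(1-\varepsilon)^l\ge\theta$, when cost is measured against $m_l+N$. On those levels its exponent can be divided by at least $l$, and at no level does an itemset have to be lost.

We do not know whether the exponent $\rho_l/l$ is optimal, and the constants in Theorem~\ref{thm:main}(b) are large. For $\varepsilon<1/2$ it also remains open at which level linear time first becomes possible, since Theorem~\ref{thm:lower} then covers only $l<\log_2(1/\theta)$.

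\newpage
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:join}}

We may assume $a,a'\le1$. Choose $\xi\in(0,\theta/2)$ such that $q=\theta-2\xi$ satisfies $\theta/q\le e^{\gamma/3}$, and put $c=\lceil2/\xi\rceil$. Then choose an integer $s\ge1$ such that $w=\lceil s/\xi\rceil$ satisfies $2^{c+1}w\le e^{\gamma s/3}$. All these numbers are constants.

\emph{A small covering family.}
A set $A\subseteq\{1,\dots,w\}$ with $|A|\ge(\theta-\xi)w$ contains a uniformly random $s$-subset of $\{1,\dots,w\}$ with probability at least $((|A|-s)/w)^s\ge q^s$. Draw $\lceil wq^{-s}\rceil$ such subsets independently. The probability that some such $A$ contains none of them is at most $2^we^{-w}<1$. Hence there is a family $\T$ of at most $2wq^{-s}$ sets of size $s$ such that every such $A$ contains a member of $\T$. We find one by exhaustive search in constant time.

\emph{Keys.}
Put $r=\lfloor t/s\rfloor+1$ and $R=cr$, so that $t<rs\le t+s$. Index the coordinates by $\mathbb{Z}_n$. Draw independent uniform shifts $d_{j,u}\in\mathbb{Z}_n$ for $1\le j\le R$ and $1\le u\le w$. A \emph{key} consists of some $v\in\mathbb{Z}_n$, an $r$-set $J\subseteq\{1,\dots,R\}$, and a set $T_j\in\T$ for each $j\in J$. A vector $z$ \emph{holds} this key if
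\[
z[v+d_{j,u}]=1\quad\text{for all } j\in J \text{ and } u\in T_j .
\]
Two vectors $x,y$ both hold a key exactly when $x\wedge y$ does.

There are at most $n2^R|\T|^r$ keys. A vector of density $\mu$ holds each of them with probability $\mu^{rs}$. So the expected number of keys it holds is at most
\begin{equation}\label{eq:keys}
n(2^{c+1}w)^r(\mu/q)^{rs}\le ne^{2\gamma rs/3}(\mu/\theta)^{rs}=O\bigl(ne^{2\gamma t/3}(\mu/\theta)^t\bigr).
\end{equation}

\emph{No pair is missed.}
Fix arbitrary shifts and a vector $z$ of density at least $\theta$. Call $(v,j)$ \emph{good} if $z[v+d_{j,u}]=1$ for at least $(\theta-\xi)w$ values of $u$. For each $j$, the fraction of $u$ with $z[v+d_{j,u}]=1$ has mean at least $\theta$ over $v$. Therefore $(v,j)$ is good for at least $\xi n$ values of $v$.

Averaging again, at least $\xi n/2$ values of $v$ are good with at least $\xi R/2\ge r$ indices $j$. For each such $v$, the property of $\T$ gives a key with first entry $v$ that $z$ holds. Thus every pair that must be reported shares at least $\xi n/2$ keys, whatever the shifts are.

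\emph{The procedure.}
For each vector and each $(v,j)$, find the members of $\T$ on which the vector is all ones. This takes time $O(nR)$ per vector. The keys held by the vector can then be listed in time $O(R)$ each. Group equal keys by radix sort. For each $x\in U$, go through the groups of its keys and count how many keys it shares with each $y\in V$ that appears there. For the pairs sharing at least $\xi n/2$ keys, compute $x\wedge y$, and report the pair if the density is at least $\theta$. By the previous step the output is exact.

Let $Q$ be the number of triples $(x,y,\text{key})$ in which $x\in U$ and $y\in V$ both hold the key. Counting takes time $O(Q)$ beyond the listing of keys. At most $2Q/(\xi n)$ pairs are checked, so checking also takes time $O(Q)$.

We apply~\eqref{eq:keys} to the vectors of $U$ and $V$, and to their conjunctions. Of these conjunctions, $P$ have density between $\theta'$ and $a$, and the others have density below $\theta'$. Since $R=O(1+t)=O(e^{\gamma t/3})$ and $a,a'\ge\theta$, the stated bound follows. \qed

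\subsection*{Proof of Lemma~\ref{lem:link}}

Let $W=\wid(\F)$ and $h=|H|$. Since $\binom hr\le h^r/r!<|\F|$, the number $v$ of items outside $H$ that occur in $\F$ is positive. If $v\ge W$, one of them lies in at most $r|\F|/v\le W^{r-1}/(r-1)!$ members. If $v<W$, then fewer than $W+h$ items occur in $\F$, so every link has at most $(W+h)^{r-1}/(r-1)!$ members. In both cases we obtain a nonempty link of width at most $W+h$. \qed

\subsection*{Proof of Lemma~\ref{lem:blocks}}

We use induction on $r$. For $r=1$ take a single block, whose size is $|\F|=\wid(\F)$.

For $r\ge2$, repeat the following until $\F$ is empty. Choose an item $i$ with the smallest nonempty link. Partition this link by induction, and put $i$ back into its members. Then delete from $\F$ all sets containing $i$. By Lemma~\ref{lem:link} with $H=\emptyset$, each such link has width at most that of the original family. This bounds the block sizes, and hence the number of pairs.

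Let $S$ be a simplex. Some item of $S$ is chosen, because the family ends up empty. Let $i$ be the first one. No subset of $S$ has been deleted before that moment, so $S\setminus\{i\}$ is a simplex of the link. By induction it is the union of a pair from one block.

Unions formed while handling $i$ are distinct by induction. They contain $i$, and unions formed later do not. So all unions are distinct.

Each member of $\F$ takes part in at most $r$ nested calls. With incidence lists and a priority queue of link sizes, it costs $\Ot(1)$ time in each. \qed

\subsection*{Proof of Lemma~\ref{lem:convex}}

Since $H$ is nonempty, $f(Z)>0$. Let $T$ be a uniformly random transaction among those containing $Z$, and put $g(T)=|T\cap H|/h$. All items of $H$ are heavy, so $\E[g(T)]\ge p^{|Z|+1}/f(Z)$.

Draw $i_1,\dots,i_k$ independently and uniformly from $H$, and let $X=Z\cup\{i_1,\dots,i_k\}$. By Jensen's inequality and $f(Z)\le p^{|Z|}$,
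\[
\E[f(X)]=f(Z)\,\E[g(T)^k]\ \ge\ \frac{p^{k(|Z|+1)}}{f(Z)^{k-1}}\ \ge\ p^{|Z|+k}=\theta'+\Delta .
\]
As $f(X)\le1$, the set $X$ is nearly frequent with probability at least $\Delta$. Two draws coincide with probability at most $\binom k2/h\le\Delta/2$. So at least $\Delta h^k/2$ sequences of $k$ distinct items give a nearly frequent set. Each $k$-set accounts for $k!$ sequences. \qed

\subsection*{Proof of Lemma~\ref{lem:structure}}

Lemma~\ref{lem:link} shows that the item chosen in the while loop exists.

\emph{Completeness.}
We show that $\Peel(Z,\F)$ adds every frequent set $Z\cup S$ for which $S$ is a simplex of $\F$. For the first call this is the claim of the lemma.

In a leaf we have $S=\{i,j\}$. If one of the two items is light, line~\ref{line:hash} adds $Z\cup S$ by Lemma~\ref{lem:join}. Otherwise line~\ref{line:direct} adds it.

In any other call, suppose first that the loop chooses an item of $S$, and let $i$ be the first such item. No subset of $S$ has been deleted yet. So $S\setminus\{i\}$ is a simplex of $\F_i$, and induction applies. If the loop chooses no item of $S$, then $S$ is still a simplex at line~\ref{line:direct}, and Lemma~\ref{lem:blocks} applies.

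\emph{Sizes.}
A call passes each member of its family to at most one child, so the leaves receive at most $m_l$ members in total. By Lemma~\ref{lem:link} and the loop condition, the width of a child's family is at most twice that of its parent's. Leaves have depth $l-1$, and the width of a family of singletons is its size. Hence a leaf receives at most $2^{l-1}\wid(\D_l)\le2^{l-1}l\,m_l^{1/l}$ members.

\emph{Separation.}
Take two calls $(Z,\F)$ and $(Z',\F')$, neither an ancestor of the other, with the first made earlier. Their last common ancestor chose some item $i$ on the way to the first call. It deleted all sets containing $i$ before proceeding towards the second. Therefore
\begin{equation}\label{eq:sep}
\text{some item of $Z$ is not in $Z'$ and does not occur in $\F'$.}
\end{equation}
In particular, two leaves never form the same itemset.

\emph{Time.}
Each set $Z+i$ tested for heaviness is contained in a member of $\D_l$, so its support is stored. Each member of $\D_l$ takes part in at most $l$ calls and costs $\Ot(1)$ time in each. \qed

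\subsection*{Proof of Lemma~\ref{lem:charge}}

Every call has $f(Z)\le p^{|Z|}$, because this holds for $Z=\emptyset$ and only light items are added. For a given call put $k=l+1-|Z|$ and $h=|H|$. Its \emph{box} is the family of sets $Z\cup S$ with $S\subseteq H$ and $|S|=k$. Let $N_Z$ count the nearly frequent sets in the box.

The boxes of different calls are disjoint. If neither call is an ancestor of the other, this follows from~\eqref{eq:sep}. If $Z'$ belongs to a proper descendant of the call for $Z$, then $Z'$ contains an item that is light for $Z$, and no set in the box of $Z$ does. Hence $\sum N_Z\le N$.

Let $y_Z$ be the size of the family at line~\ref{line:direct}. Each member of $\D_l$ reaches this line in at most one call, so $\sum y_Z\le m_l$. At that point the family has width at most $h$. Thus $y_Z\le h^{k-1}/(k-1)!$, and by Lemma~\ref{lem:blocks} at most $hy_Z/2$ pairs are listed.

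If $h<k(k-1)/\Delta$, this number is at most $l(l+1)y_Z/\Delta$. Otherwise Lemma~\ref{lem:convex} gives
\[
\frac{hy_Z}{2}\le\frac k2\cdot\frac{h^k}{k!}\le\frac{(l+1)N_Z}{\Delta}.
\]
Summing over all calls proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:leaf}}

The condition $(1-\varepsilon)^l\ge\theta$ is equivalent to $(\theta')^{l/(l+1)}\ge\theta$. Also $\alpha_l\ge\theta$. So~\eqref{eq:params} gives $\theta\le\beta_l\le\beta\le e^\gamma\beta_l$. Put
\[
\sigma=\frac{\ln(\beta/\theta)}{\ln(\beta/\theta')}=1-\frac{\kappa}{\ln(\beta/\theta')} .
\]
Both $\ln(\beta/\theta')$ and $\ln(\beta_l/\theta')$ are at least $\kappa$, and they differ by at most $\gamma$. Hence $\sigma\le\rho_l+\gamma/\kappa=\rho_l+\eta/2$.

Consider a join with $V\in\{U,H\}$ and $t=t_V$, so that $(\beta/\theta')^t=|V|$. Then
\[
(\beta/\theta)^t=|V|(1-\varepsilon)^t=|V|^\sigma,\qquad e^{\gamma t}\le|V|^{\eta/2}.
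\]
The vectors of $U$ have density at most $\beta$, and the number $P$ in Lemma~\ref{lem:join} is at most $b+2P_Z$. So the first and third terms in the bracket of that lemma are $O((b+P_Z)b^\sigma)$. For $V=U$ the same holds for the second term.

Now let $V=H$, with $h=|H|\ge1$. A heavy item exists, so $\alpha_l\ge p^l$ and $\beta=p^l$. The vectors of $H$ have density at most $f(Z)\le p^{l-1}=\beta/p$. Moreover $1/p=\beta/p^{l+1}\le\beta/\theta'$, so $p^{-t}\le h$. The second term is therefore at most
\[
h\,(\beta/\theta)^t\,p^{-t}\le h^{2+\sigma}.
\]
By Lemma~\ref{lem:convex} with $k=2$, either $h<2/\Delta$ or $h^2\le4P_Z/\Delta$. Here $\Delta=(e^\gamma-1)\theta'$ is a positive constant, so $h^2=O(b+P_Z)$.

In both cases the bracket is $O((b+P_Z)b^\sigma)$. Multiplying by $ne^{\gamma t}$ gives the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:pair}}

For $\{i,j\}\subseteq X$, let $\mu_{ij}$ be the fraction of transactions $T$ with $X\setminus T=\{i,j\}$. With $Z=X\setminus\{i,j\}$, inclusion--exclusion gives
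\begin{equation}\label{eq:ie}
f(X)=B(Z,i,j)+\mu_{ij}.
\end{equation}
These $\binom{l+1}2$ classes of transactions are disjoint, and none of their members contains $X$. Hence some pair has $\mu_{ij}\le(1-\theta)/\binom{l+1}2\le\varepsilon\theta$. For this pair $B(Z,i,j)\ge\theta-\varepsilon\theta=\theta'$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

In parts (a) and (b) we run Peel-Apriori. By Lemma~\ref{lem:structure}, $C\supseteq\D_{l+1}$ for all random choices. Every candidate is counted before it is reported, so the output is exact.

\emph{(a)} Take $p=\theta^{1/l}$. Then $\Delta=\Delta_l=\theta\,(\theta^{1/l}-(1-\varepsilon))>0$. In a leaf every item has $f(Z+i)\ge\theta=p^l$, so $U$ is empty. All candidates thus come from line~\ref{line:direct}, and Lemmas~\ref{lem:structure} and~\ref{lem:charge} give both bounds. If $l\ge(2/\varepsilon)\ln(1/\theta)$, then $\theta^{1/l}\ge1-\ln(1/\theta)/l\ge1-\varepsilon/2$, so $\Delta_l\ge\varepsilon\theta/2$.

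\emph{(b)} Use the parameters~\eqref{eq:params}. Here $l\le\ln(1/\theta)/\kappa$ is bounded and $\Delta$ is a positive constant. By Lemma~\ref{lem:charge}, line~\ref{line:direct} contributes $O(m_l+N)$ candidates. Forming the transaction vectors for the leaves takes time $\Ot(nm_l)$.

By Lemma~\ref{lem:structure}, every leaf has $b=O(m_l^{1/l})$, and over all leaves $\sum b\le m_l$ and $\sum P_Z\le N$. By Lemma~\ref{lem:leaf}, the joins take expected time $O(n(m_l+N)m_l^{(\rho_l+\eta)/l})$ in total. They add only frequent sets to $C$, so the final counting takes time $\Ot(n(m_l+N))$.

\emph{(c)} For each $Y\in\D_l$ and each $i\in Y$, put $i$ in a list belonging to $Z=Y\setminus\{i\}$. Sort each list by nonincreasing $f(Z+i)$. For each $i$ in the list of $Z$, scan the later items $j$, and add $Z+i+j$ to $C$ as long as $B(Z,i,j)\ge\theta'$. Since $B(Z,i,j)$ does not increase along a scan, every pair with $B(Z,i,j)\ge\theta'$ is reached. By Lemma~\ref{lem:pair}, $C\supseteq\D_{l+1}$.

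Identity~\eqref{eq:ie} holds for every $(l+1)$-itemset, so each set added is nearly frequent. It is added at most $\binom{l+1}2$ times, and each of the $l\,m_l$ scans has at most one unsuccessful step. Generating $C$ and removing duplicates therefore takes time $\Ot(m_l+N)$. We then count its at most $N$ members and keep the frequent ones. \qed

\subsection*{Proof of Proposition~\ref{prop:eclat}}

Take $p=\theta^{1/l}$, so that $\Delta=\Delta_l$. Call a node $Z$ with $|Z|<l$ \emph{open} if every step on its path from the root adds a light item. An open node has $f(Z)\le p^{|Z|}$, and its heavy items form a suffix $H(Z)$ of $L(Z)$.

Define the box of an open node and the number $N_Z$ as in the proof of Lemma~\ref{lem:charge}. These boxes are again disjoint. An open proper descendant of $Z$ contains an item that is light for $Z$. And if two paths part at items $i$ before $i'$, then the sets on the first side contain $i$, while those on the second do not. Hence $\sum N_Z\le N$.

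A counted $(l+1)$-itemset has the form $X=Y+j$ for a node $Y$ of size $l$. Since $f(Y)\ge p^l$, the path to $Y$ has a heavy step. Let the first one go from $Z$ to $Z+i$, and assign $X$ to the open node $Z$. The other items of $X\setminus Z$ follow $i$ in $L(Z)$, so $X$ lies in the box of $Z$.

Put $k=l+1-|Z|$ and $h=|H(Z)|$. If $h\ge k(k-1)/\Delta$, then by Lemma~\ref{lem:convex} at most $h^k/k!\le2N_Z/\Delta$ sets are assigned to $Z$. Otherwise, for the given $Y$, there are fewer than $l(l+1)/\Delta$ choices of $j$. Summing over $Z$ in the first case and over $Y$ in the second gives the bound. \qed

\subsection*{Proof of Corollary~\ref{cor:blackbox}}

Partition $\D_l$ by Lemma~\ref{lem:blocks} and run the procedure on each block. Every member of $\D_{l+1}$ is a simplex, so it is found. The block sizes sum to $m_l$, and each is at most $l\,m_l^{1/l}$. Distinct pairs have distinct unions, so the values of $P$ sum to at most $N'$. \qed

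\subsection*{Proof of Theorem~\ref{thm:lower}}

We hide one frequent itemset by the standard alternating perturbation of a product distribution, which preserves all lower-order marginals.

Choose a rational $p$ with $\theta^{1/l}<p<\min\{1-\varepsilon,1/2\}$. Then $\theta/p^l$ is smaller than both $1$ and $\theta'/p^{l+1}$. So there is a rational $\lambda\in(0,1)$ with
\[
\lambda p^l\ge\theta\qquad\text{and}\qquad\lambda p^{l+1}<\theta'.
\]

For each $(l+1)$-itemset $X$, define a random transaction $T$ as follows. With probability $1-\lambda$ it is empty. Otherwise each item outside $X$ is included independently with probability $p$, and independently of this, $T\cap X$ equals $A\subseteq X$ with probability
\[
p^{|A|}(1-p)^{l+1-|A|}+(-1)^{l+1-|A|}\,p^l(1-p).
\]
These numbers are nonnegative. Indeed, the second term is negative only if $|A|\le l$, and then the first term is at least $p^l(1-p)$ because $p\le1/2$. For every $S\subsetneq X$, the second terms sum to zero over all $A\supseteq S$. Taking $S=\emptyset$ shows that we have a probability distribution.

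All probabilities are rational, so the distribution is realized exactly by a database $\D^X$ whose size does not depend on $X$. In this database,
\[
f(S)=\lambda p^{|S|}\ \text{ if } X\not\subseteq S,\qquad
f(X)=\lambda\bigl(p^{l+1}+p^l(1-p)\bigr)=\lambda p^l .
\]
Thus all $l$-itemsets are frequent, $X$ is frequent, and no other $(l+1)$-itemset is nearly frequent. The earlier levels and their supports do not depend on $X$.

Fix the random bits of the algorithm. Run it for at most $q$ queries, answering each query $S$ as if $f(S)=\lambda p^{|S|}$. Unless $X$ is one of these queries, its run on $\D^X$ is the same, and the output of that run equals $\{X\}$ for at most one $X$. So it succeeds for at most $q+1$ choices of $X$. Averaging over the random bits gives $q+1\ge\frac23\binom m{l+1}$. \qed

\end{document}
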